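\documentclass[11pt,authoryear]{elsarticle}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{model}{Model}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\size}{size}

\begin{document}

\begin{frontmatter}
\title{Exact Recovery of the Latent Risk in State-Space Representations of Negative-Binomial INGARCH Models}
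\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The negative-binomial INGARCH(1,1) ratemaking model of Ahn, Lim and W\"uthrich can be lifted to a Poisson state-space model in many ways. All lifts whose latent state evolves linearly in conditional mean share the same likelihood, filters and covariances. We ask whether, in such a lift, later claim counts can reveal the latent risk exactly. Throughout, the persistence parameter is a constant in $(0,1)$. For bounded a priori rates $\lambda_t$, we show that a revealing linear lift exists if and only if $\sum_t\lambda_t^2=\infty$. For a constant rate and strictly stationary linear lifts, a threshold appears. Let $\cI$ be the information that one count carries about the current state, given the earlier counts, and let $\cH$ be the least entropy needed for one linear step of the state. The supremum of the exponential rates at which a past state can be recovered equals $\max(\cI-\cH,0)$. If $\cH>\cI$, the smoothing error is bounded away from zero over all such lifts. With the other parameters fixed, $\cH>\cI$ for small a priori rates, and $\cH<\cI$ for large rates or for persistence close to one.
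\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{The NB-INGARCH model and its lifts}

Observation-driven Poisson-Gamma models go back to \citet{HF}. They prescribe the law of the next latent risk level given the past claim counts, which leads to a closed-form likelihood. \citet{AJLW} extended them to allow a constant latent variance. \citet{ALW} identified the resulting counts with a heterogeneous negative-binomial (NB) INGARCH model. They also pointed out that the model does not say how successive latent states are coupled. Every admissible choice of couplings is a \emph{lift}. Their main theorem states that lifts with a linear conditional mean exist, and that all of these have the same latent covariances.

The linear lifts thus agree on the likelihood, on filtering and prediction, and on all second moments of the states. The remaining standard use of a state-space model is \emph{smoothing}: the risk of a past year is reassessed in the light of later claims. A Poisson count is a noisy measurement, and the risk changes every year, so one expects some uncertainty to remain forever. This paper asks whether that is true. Can a linear lift make every latent state an exact function of the claim counts, and if so, how fast can the state be recovered?

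\subsection{Posterior matching and backward deterministic couplings}

Two lines of earlier work are closest to this question. The first is feedback communication. In the posterior matching scheme of \citet{SF}, the next input of a memoryless channel is the increasing rearrangement of the current input from its posterior law to a fixed input law. Under regularity conditions, the outputs determine the first input at every exponential rate below the mutual information. \citet{MMGC} extend the scheme to higher dimensions and characterize recovery by ergodicity. In our terms, posterior matching is a lift whose next state is a function of the current state and the past observations. In the NB-INGARCH model such a lift is never linear, because a deterministic martingale step cannot change a distribution.

The second is martingale transport. \citet{NWZ} and \citet{HN} construct martingale couplings in which the earlier variable is a function of the later one. The present state then stores all past states. These papers involve no noisy observations, and they do not measure the entropy of a step.

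\subsection{From linear lifts to exact recovery}

A linear lift has to add new randomness at every step, and a revealing lift has to pass this randomness on to the counts as well. We determine how much this costs, for a constant persistence $\Delta\in(0,1)$.

First, for bounded a priori rates, a revealing linear lift exists exactly when $\sum_t\lambda_t^2=\infty$ (Theorem~\ref{thm.het}). The corresponding condition in the static random-effects model is $\sum_t\lambda_t=\infty$.

Second, for a constant rate and strictly stationary linear lifts, the supremum of the exponential recovery rates is $\max(\cI-\cH,0)$ (Theorem~\ref{thm.main}). Here $\cI$ is the conditional mutual information between state and count, and $\cH$ is the averaged value of a minimum-entropy martingale transport problem. The upper bound is a chain-rule argument, in the spirit of the information constraint of \citet{GHN}. The main work is the construction. We build backward deterministic martingale couplings that have nearly minimal entropy and are piecewise monotone, and we show that their compositions contract.

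Section~\ref{sec.model} sets up the model. Section~\ref{sec.results} states both theorems and proves the first. Section~\ref{sec.proof} proves the second, using couplings that are constructed in \ref{app.maps}. Section~\ref{sec.threshold} locates the threshold in terms of the model parameters, and Section~\ref{sec.concl} concludes.

\section{The NB-INGARCH model and its linear lifts}\label{sec.model}

\subsection{The heterogeneous and the stationary model}

We write $Z_{<t}$ and $Z_{\le t}$ for claim histories, $Z_{1:n}=(Z_1,\dots,Z_n)$, and $Z$ for the whole path. $\Gam(\alpha,b)$ has shape $\alpha$ and rate $b$, and $G_\alpha$ denotes a $\Gam(\alpha,1)$ variable. $\NB(\kappa,\pi)$ has mean $\kappa\pi/(1-\pi)$. Entropy $H$ and mutual information $I$ use natural logarithms, and $\eta(p)=-p\log p-(1-p)\log(1-p)$. The convex order is $\cx$. All $\sigma$-fields are completed, and $C$ denotes constants that may change from line to line.

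Fix $a>0$ and $\Delta\in(0,1)$. For a priori rates $\lambda_t\ge0$, consider
\begin{equation}\label{eq.b}
\frac1{b_{t+1}}=\frac{\Delta^2}{b_t+\lambda_t}+\frac{1-\Delta^2}{a},\qquad
\gamma_t=\frac{\Delta b_{t+1}}{b_t+\lambda_t},\qquad w_t=(1-\Delta)b_{t+1},
\end{equation}
and
\begin{equation}\label{eq.k}
Z_t\mid Z_{<t}\sim\NB\Bigl(\kappa_t,\frac{\lambda_t}{b_t+\lambda_t}\Bigr),\qquad
\alpha_t=\kappa_t+Z_t,\qquad \kappa_{t+1}=w_t+\gamma_t\alpha_t .
\end{equation}

\begin{model}[Heterogeneous NB-INGARCH model]\label{mod.het}
The rates $(\lambda_t)_{t\ge1}$ lie in $[0,\bar\lambda]$ for some $\bar\lambda\in(0,\infty)$. Equations \eqref{eq.b} and \eqref{eq.k} hold for $t\ge1$, with $\kappa_1=b_1=a$.
\end{model}

This is the ratemaking model of \citet{ALW} with $\Delta_t\equiv\Delta$. Our $a$, $b_t$ and $\kappa_t$ are their $a_{1|0}$, $b_{t|t-1}$ and $\kappa_{t|t-1}$. Its steady state under a constant rate is the following model.

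\begin{model}[Stationary NB-INGARCH model]\label{mod.stat}
Here $\lambda_t\equiv\lambda>0$, and $(b_t,\gamma_t,w_t)\equiv(b,\gamma,w)$ is the positive constant solution of \eqref{eq.b}. The process $(\kappa_t,Z_t)_{t\in\mathbb Z}$ is the strictly stationary solution of \eqref{eq.k}.
\end{model}

\subsection{Linear lifts as martingale couplings}

A \emph{linear lift} of either model is a process $(Z_t,\Theta_t)$ in which $Z$ follows the model and, for all $t$:
\begin{itemize}
\item[i.] $\Theta_t\mid Z_{<t}\sim\Gam(\kappa_t,b_t)$;
\item[ii.] $Z_t\mid Z_{<t},\Theta_{\le t}\sim\Pois(\lambda_t\Theta_t)$;
\item[iii.] the law of $\Theta_{t+1}$ given $(Z_{\le t},\Theta_{\le t})$ depends only on $(Z_{\le t},\Theta_t)$ and has mean $\Delta\Theta_t+1-\Delta$.
\end{itemize}
Every linear lift has $\E\Theta_t=1$ and $\Cov(\Theta_t,\Theta_{t+j})=\Delta^j/a$ \citep{ALW}. We call a lift \emph{revealing} if every $\Theta_t$ is almost surely a measurable function of $Z$. A lift of Model~\ref{mod.stat} is \emph{stationary} if $(Z_t,\Theta_t)_{t\in\mathbb Z}$ is strictly stationary. The next lemma is proved in \ref{app.misc}.

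\begin{lemma}\label{lem.basic}
In both models, $a\le b_t\le a/(1-\Delta^2)$ and $\gamma_t\le\Delta$, and $\gamma_t$, $w_t$, $\kappa_t$ are bounded away from zero. Each moment of $\Theta_t$ and of $\alpha_t$ is bounded in $t$. Model~\ref{mod.stat} is well defined and ergodic, and it satisfies
\[
\kappa_t=\kappa_*+\sum_{j\ge1}\gamma^jZ_{t-j},\qquad \kappa_*:=\frac{w}{1-\gamma}\in[a/2,a].
\]
\end{lemma}

Put $X_t=b_{t+1}(\Delta\Theta_t+1-\Delta)$ and $Y_t=b_{t+1}\Theta_{t+1}$. The filter is $\Theta_t\mid Z_{\le t}\sim\Gam(\alpha_t,b_t+\lambda_t)$. Dropping the time index, the laws of $X_t$ and $Y_t$ given $Z_{\le t}$ are therefore
\begin{equation}\label{eq.munu}
\mu=\text{law of }w+\gamma G_\alpha,\qquad \nu=\text{law of }G_k,\qquad k=w+\gamma\alpha .
\end{equation}
A linear lift amounts to a measurable choice, for every history, of a \emph{martingale coupling} of $\mu$ and $\nu$, that is, a coupling with $\E[Y\mid X]=X$.

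\begin{example}[\citealp{ALW}]\label{ex.bg}
Let $G\sim\Gam(\alpha,1)$, $V\sim\Gam(w/\gamma,1)$ and $B\sim\operatorname{Beta}(k,k/\gamma-k)$ be independent. Then $X=w+\gamma G$ and $Y=B(G+V)$ form a martingale coupling of $\mu$ and $\nu$.
\end{example}

\begin{remark}\label{rem.back}
Call a coupling \emph{backward deterministic} if $X$ is a function of $Y$. In any lift, $\Theta_t$ is independent of the later counts given $(Z_{\le t},\Theta_{t+1})$. A revealing lift must therefore use backward deterministic couplings. The coupling in Example~\ref{ex.bg} has a joint density, so its lift is never revealing.
\end{remark}

\section{Recovery of the latent states: heterogeneity and stationarity}\label{sec.results}

\subsection{Recovery under time-varying a priori rates}

We use Theorem~2.3 of \citet{NWZ}: if $\mu\cx\nu$ are laws on $\mathbb R$ and $\nu$ has no atoms, then the backward deterministic martingale couplings are weakly dense among all martingale couplings of $\mu$ and $\nu$.

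\begin{theorem}\label{thm.het}
Consider Model~\ref{mod.het}.
\begin{itemize}
\item[i.] If $\sum_t\lambda_t^2=\infty$, there is a revealing linear lift.
\item[ii.] If $\sum_t\lambda_t^2<\infty$, then $I(\Theta_s;Z)<\infty$ for every linear lift and every $s$. In particular, the law of $\Theta_s$ given $Z$ almost surely has a density.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Item i.} Suppose that backward deterministic martingale couplings have been chosen at all times before $t$. For $s\le t$ and $q>0$, the indicator $\beta=\mathbf 1\{\Theta_s\le q\}$ is then a function of $(Z_{\le t},X_t)$. Put $e_t=\E\Var(\beta\mid Z_{\le t})$. We claim that for every $\varepsilon>0$ there is $c>0$, independent of $t$ and of the earlier choices, with the following property. If $e_t\ge\varepsilon$, then backward deterministic martingale couplings at time $t$ can be chosen so that
\begin{equation}\label{eq.gain}
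e_{t+1}\le e_t-c\lambda_{t+1}^2 .
\end{equation}

We may assume $\lambda:=\lambda_{t+1}>0$. By Lemma~\ref{lem.basic}, there is $M$ such that $S=\{\alpha_t\le M,\ X_t\le M\}$ has probability at least $1-\varepsilon/2$ for all $t$. Let $p=\Prob(\beta=1\mid S,Z_{\le t})$, with $p=0$ where this is undefined, and put $\zeta=\mathbf 1_S(\beta-p)$. Then $|\zeta|\le1$ and
\[
\E[\zeta\mid Z_{\le t}]=0,\qquad \E[\beta\zeta\mid Z_{\le t}]=\E[\zeta^2\mid Z_{\le t}],\qquad \E\zeta^2\ge e_t-\Prob(S^c)\ge\varepsilon/2 .
\]

Let $\delta=\min(1,a/(4\bar\lambda))$. On $S$, the conditional density of $Y$ given $X$ in Example~\ref{ex.bg} is at least some $c_0>0$ on $[\delta,2\delta]$, uniformly in $t$. To see this, restrict to $V\in[3,4]$ and note that $G$ is bounded and that the parameters of $V$ and $B$ stay in a compact subset of $(0,\infty)$. Fix a smooth $\chi\ge0$, not identically zero, with support in $(\delta,2\delta)$ and $|\chi''|\le c_0$. We have $\int\chi''=\int y\chi''=0$ and $\E[\zeta\mid Z_{\le t}]=0$. Hence, adding $\pm\zeta\chi''(y)$ to the conditional density gives two martingale couplings of $\mu$ and $\nu$.

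Let $f(y)=\Prob(\Pois(u)\ge2)$ with $u=\lambda y/b_{t+1}$. Then $f''(y)=(\lambda/b_{t+1})^2(1-u)e^{-u}$, and $u\le1/2$ for $y\le2\delta$. Thus $\int\chi''f=\int\chi f''\ge c_1\lambda^2$ with $c_1>0$. The values of
\[
K=\Cov(\beta,f(Y_t)\mid Z_{\le t})
\]
under the two couplings differ by at least $2c_1\lambda^2\E[\zeta^2\mid Z_{\le t}]$. On couplings with fixed marginals, $K$ is weakly continuous, as one sees by approximating $\beta$ in $L^1(\mu)$ by bounded continuous functions. So, for each of the countably many histories, the density theorem provides a backward deterministic martingale coupling with $|K|\ge\frac12c_1\lambda^2\E[\zeta^2\mid Z_{\le t}]$.

With this choice, put $d=\E[\beta\mid Z_{\le t+1}]-\E[\beta\mid Z_{\le t}]$. Then $K=\E[d\,\mathbf 1\{Z_{t+1}\ge2\}\mid Z_{\le t}]$ and $\E d^2=e_t-e_{t+1}$. The Cauchy--Schwarz inequality gives
\[
(c_1\lambda^2\varepsilon/4)^2\le(\E|K|)^2\le(e_t-e_{t+1})\,\Prob(Z_{t+1}\ge2)\le C\lambda^2(e_t-e_{t+1}),
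\]
which proves \eqref{eq.gain}.

Now list all triples $(s,q,\varepsilon)$ with $s\in\mathbb N$ and positive rational $q,\varepsilon$, and treat them in turn. For the current triple, use arbitrary backward deterministic martingale couplings until $t\ge s$. Then apply \eqref{eq.gain} until $e_t<\varepsilon$. This takes finitely many steps, because $\sum_t\lambda_t^2=\infty$. In the resulting lift, $\E\Var(\mathbf 1\{\Theta_s\le q\}\mid Z)=0$ for all $s$ and all rational $q$. The lift is therefore revealing.

\medskip
\emph{Item ii.} For $t\ge s$, put $\cG_t=\sigma(\Theta_s,Z_{<t})$, $m_t=\E[\Theta_t\mid\cG_t]$, $q_t=\E[\Theta_t^2\mid\cG_t]$ and $v_t=\E(m_t-1)^2$. Let $d_t=\E[\Theta_t\mid\cG_{t+1}]-m_t$. Linearity gives $m_{t+1}-1=\Delta(m_t-1+d_t)$, so $v_{t+1}=\Delta^2(v_t+\E d_t^2)$. By Jensen's inequality,
\[
\E[d_t^2;Z_t\ge1]\le\lambda_t\,\E[(\Theta_t-m_t)^2\Theta_t]\le C\lambda_t .
\]
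Let $N=\min(Z_t,2)$ and $P_j=\Prob(N=j\mid\cG_t)$. Then
\[
\E[d_t^2;Z_t=0]=\E\frac{\Cov(\Theta_t,\mathbf 1\{Z_t=0\}\mid\cG_t)^2}{P_0}\le\E[q_t(1-P_0)]\le\lambda_t\E[q_tm_t]\le C\lambda_t .
\]
Hence $v_{t+1}\le\Delta^2v_t+C\lambda_t$, and $(v_t)$ is square summable.

Suppose $0<\lambda_t\le1/2$, and put $(r_0,r_1,r_2)=(1-\lambda_t-\lambda_t^2,\lambda_t,\lambda_t^2)$. We have $|P_1-\lambda_tm_t|\le\lambda_t^2q_t$ and $P_2\le\lambda_t^2q_t$. Relative entropy is at most the $\chi^2$-divergence, so
\[
I(\Theta_s;N\mid Z_{<t})\le\E\sum_{j=0}^2\frac{(P_j-r_j)^2}{r_j}\le C(\lambda_tv_t+\lambda_t^2).
\]
The entropy of a random positive integer is at most its mean, so $H(Z_t\mid N)\le\E[Z_t;Z_t\ge2]\le C\lambda_t^2$. Thus $I(\Theta_s;Z_t\mid Z_{<t})\le C(\lambda_tv_t+\lambda_t^2)$, which is summable. Times with $\lambda_t=0$ contribute nothing. The finitely many remaining times contribute at most $H(Z_t)<\infty$ each. The chain rule gives $I(\Theta_s;Z)<\infty$. The law of $\Theta_s$ given $Z$ is then almost surely absolutely continuous with respect to the law of $\Theta_s$, which has a density.
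\end{proof}

For $\Delta=1$ the state is constant, and its mean posterior variance is $1/(a+\sum_t\lambda_t)$. The rates $\lambda_t=1/t$ thus reveal a static risk, but they reveal no state in any linear lift with $\Delta<1$.

\subsection{Recovery under stationarity}

The lift in Theorem~\ref{thm.het} answers questions about the past one at a time and does not control the delay. A stationary lift has to keep up with the randomness it creates. Two constants of Model~\ref{mod.stat} measure this balance. The first is the information in one count,
\[
\cI=I(\Theta_0;Z_0\mid Z_{<0})=H(Z_0\mid Z_{<0})-H(Z_0\mid\Theta_0),
\]
which is the same for all lifts.

The second is the entropy needed for one step. Let $\alpha\ge\kappa_*$, and let $\mu,\nu$ be as in \eqref{eq.munu}. A \emph{plan} is the law $\Lambda$ of a random probability measure $p$ on $[0,\infty)$ such that $\int p\,\Lambda(\mathrm dp)=\nu$ and the mean $\bar p$ of $p$ has law $\mu$. Put
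\begin{equation}\label{eq.h}
h(\alpha)=\inf_\Lambda\int H(p)\,\Lambda(\mathrm dp),\qquad \cH=\E\,h(\alpha_0),
\end{equation}
where $H(p)$ is the Shannon entropy, which is infinite unless $p$ is discrete. Thus $h(\alpha)$ is the value of a one-period linear program. Lemma~\ref{lem.h} below shows that $h$ is measurable and at most $\log2$.

A stationary lift \emph{attains the rate} $\rho>0$ if there are estimators $\widehat\Theta_n$, based on $Z_{\le n}$, such that
\[
e^{\rho n}\bigl(\widehat\Theta_n-\Theta_0\bigr)\longrightarrow0\qquad\text{in probability.}
\]
Such a lift is revealing. The \emph{recovery rate} of a lift is the supremum of the rates it attains, and it is zero if there are none. Our main result is the following theorem. Its proof is completed at the end of Section~\ref{sec.proof}.

\begin{theorem}\label{thm.main}
In Model~\ref{mod.stat}, the supremum of the recovery rates of all stationary linear lifts is
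\[
\max(\cI-\cH,\,0).
\]
Moreover:
\begin{itemize}
\item[i.] If $\cH<\cI$, every rate in $(0,\cI-\cH)$ is attained by a revealing stationary linear lift in which $(\kappa_t,\Theta_t)$ is a time-homogeneous Markov chain.
\item[ii.] If $\cH>\cI$, there is $c>0$ such that $\E\Var(\Theta_0\mid Z)\ge c$ for every stationary linear lift.
\end{itemize}
\end{theorem}

When $\cH<\cI$, the lift in item i and the lift of Example~\ref{ex.bg} have the same law of the counts, the same filters and the same latent covariances. The smoothing distribution given $Z$ is a point mass in the first and has a density in the second.

\section{Stationary lifts and their recovery rates}\label{sec.proof}

This section concerns Model~\ref{mod.stat}. We first bound the information that any stationary linear lift can convey, and then construct lifts that come arbitrarily close to the bound.

\subsection{An information bound}

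Let $[y]_m=\min(\lfloor2^my\rfloor,m2^m)$, and let $H_m(p)$ be the entropy of $[Y]_m$ when $Y\sim p$. Then $H_m(p)\uparrow H(p)$. Define $h_m$ and $\cH_m$ as in \eqref{eq.h}, with $H_m$ in place of $H$. The following lemma is proved in \ref{app.misc}.

\begin{lemma}\label{lem.h}
The infimum in \eqref{eq.h} can be restricted to plans carried by laws supported on at most two points. The functions $h_m$ are lower semicontinuous, and $h_m\uparrow h\le\log2$. In particular, $\cH_m\uparrow\cH$.
\end{lemma}

\begin{lemma}\label{lem.info}
Let $Q_t=[b\Theta_t]_m$. Every stationary linear lift satisfies
\[
0\le\limsup_{n\to\infty}\frac1n I(\Theta_0;Z_{1:n}\mid Z_{\le0})\le\cI-\cH_m+H(Q_0\mid Z).
\]
\end{lemma}

\begin{proof}
Let $p$ be the law of $Y_{t-1}=b\Theta_t$ given $(Z_{<t},\Theta_{<t})$. Given $Z_{<t}$, the law of $p$ is a plan. Hence $H(Q_t\mid Z_{<t},\Theta_{<t})\ge\cH_m$. The chain rule, in the order $Q_1,Z_1,Q_2,Z_2,\dots$, gives
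\begin{align*}
n\bigl(\cH_m+H(Z_0\mid\Theta_0)\bigr)&\le H(Q_{1:n},Z_{1:n}\mid\Theta_0,Z_{\le0})\\
&\le H(Z_{1:n}\mid\Theta_0,Z_{\le0})+\sum_{t=1}^nH(Q_t\mid Z_{\le n}).
\end{align*}
Since $H(Z_{1:n}\mid Z_{\le0})=n(\cI+H(Z_0\mid\Theta_0))$, stationarity yields
\[
I(\Theta_0;Z_{1:n}\mid Z_{\le0})\le n(\cI-\cH_m)+\sum_{j=0}^{n-1}H(Q_0\mid Z_{\le j}).
\]
Finally, $H(Q_0\mid Z_{\le j})\to H(Q_0\mid Z)$, because $Q_0$ takes finitely many values.
\end{proof}

\subsection{Piecewise monotone martingale couplings}

A \emph{regular map} for $\alpha$ is a Borel function $g:(0,\infty)\to(w,\infty)$, together with countably many disjoint open intervals of total $\nu$-mass one, with two properties. First, $g$ is non-decreasing on each interval. Second, for $Y\sim\nu$, the pair $(g(Y),Y)$ is a martingale coupling of $\mu$ and $\nu$. With $A(Y)$ the interval that contains $Y$, put
\[
\br(g)=H\bigl(A(Y)\mid g(Y)\bigr),\qquad \size(g)=H\bigl(A(Y)\bigr).
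\]
The branching entropy $\br(g)$ will determine the rate of contraction, and $\size(g)$ will control the discontinuities.

Let $\tau=\gamma^{-1/2}>1$. We call $g$ \emph{marked} if, for every non-empty open interval $T\subset(w,\infty)$, there are infinitely many integers $y$ such that $g\in T$ almost everywhere on $(y,\tau y)$. Under a marked map, a suitable large claim count places the previous state in a short interval with high probability.

\begin{proposition}\label{prop.maps}
Let $\varepsilon>0$. For every $\alpha\ge\kappa_*$ there exist:
\begin{itemize}
\item[i.] a regular map with $\br\le\log2$ and $\size\le C(1+\alpha)^4$, where $C$ depends only on $(w,\gamma)$;
\item[ii.] a marked regular map with $\br\le h(\alpha)+\varepsilon$ and $\size<\infty$.
\end{itemize}
Both can be chosen jointly measurable in $(\alpha,y)$, outside a null set for the law of $\alpha_0$.
\end{proposition}

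The proof is given in \ref{app.maps}.

\subsection{Existence of a revealing stationary lift}

As in \citet{SF}, we work with quantiles and compose the maps backwards in time. A negative Lyapunov exponent typically gives only conditional laws with finitely many atoms \citep{RW}. The marking is what reduces their number to one.

\begin{proposition}\label{prop.lift}
Let $(g_\alpha)$ be a measurable family of regular maps such that $\E\size(g_{\alpha_0})<\infty$ and $g_{\alpha_0}$ is marked with positive probability. Then there is a stationary linear lift, with $(\kappa_t,\Theta_t)$ a time-homogeneous Markov chain, that attains every rate $\rho$ with $0<\rho<\cI-\E\br(g_{\alpha_0})$.
\end{proposition}

\begin{proof}
Given $(\kappa_t,\Theta_t)$, draw $Z_t\sim\Pois(\lambda\Theta_t)$. Then draw $Y_t=b\Theta_{t+1}$ from the law of $Y$ given $g_{\alpha_t}(Y)=X_t$. Start this chain at time $s$, with $\kappa_s$ following its invariant law and $\Theta_s\mid\kappa_s\sim\Gam(\kappa_s,b)$. By induction, $\Theta_t$ is $\Gam(\kappa_t,b)$ given $(\kappa_s,Z_s,\dots,Z_{t-1})$. So the chain is stationary, and letting $s\to-\infty$ shows that its two-sided version is a linear lift.

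Let $F_t$ be the distribution function of $\Gam(\kappa_t,b)$. Then $U_t=F_t(\Theta_t)$ is uniform and independent of $Z_{<t}$. Since $X_t=w+b\Delta\Theta_t$, we have
\[
U_t=\phi_t(U_{t+1}),\qquad \phi_t(u)=F_t\left(\frac{g_{\alpha_t}\bigl(bF_{t+1}^{-1}(u)\bigr)-w}{b\Delta}\right).
\]
The map $\phi_t:(0,1)\to(0,1)$ is determined by $Z_{\le t}$. It is non-decreasing on each of countably many intervals $A$, whose lengths sum to one and have entropy $\size(g_{\alpha_t})$. Fix $0<\rho<\rho'<\cI-\E\br(g_{\alpha_0})$.

\medskip
\emph{Step 1: the derivative.} Condition on $Z_{\le t}$. Let $\ell$ be the conditional density of $U_t$, and let $p_A(u)=\Prob(U_{t+1}\in A\mid U_t=u,Z_{\le t})$. The map $\phi_t$ sends Lebesgue measure on $A$ to the measure with density $p_A\ell$. It is therefore strictly increasing on $A$, and
\[
\int_0^{\phi_t(u)}p_A\ell=u-\inf A,\qquad u\in A.
\]
Preimages of null sets are null. Hence the chain rule applies for almost every $u\in A$ and gives $\phi_t'(u)\,(p_A\ell)(\phi_t(u))=1$. Now $\E\log\ell(U_t)=\cI$, and $-\log p_A(U_t)$, with $A$ the interval containing $U_{t+1}$, has mean $\E\br(g_{\alpha_0})$. Thus
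\begin{equation}\label{eq.lyap}
\E\log\phi_t'(U_{t+1})=\E\br(g_{\alpha_0})-\cI<-\rho' .
\end{equation}

\emph{Step 2: local contraction.} For $r\in(0,1]$, define
\[
L_t(u,r)=\sup_{v\in(0,1):\ 0<|v-u|\le r}\frac{|\phi_t(v)-\phi_t(u)|}{|v-u|}.
\]
Let $u\in A$. For $v\notin A$, the quotient is at most the reciprocal of the distance from $u$ to the boundary of $A$. For $v\in A$, it is at most the uncentered Hardy--Littlewood maximal function of the Stieltjes measure of $\phi_t$ on $A$, which has mass at most one. By the weak-type inequality, the set $\{u\in A:L_t(u,1)>s\}$ has measure at most $\min(|A|,4/s)$. Integration gives
\[
\int_A\log^+L_t(u,1)\dd u\le|A|\bigl(1+\log(4/|A|)\bigr).
\]
Hence $\E\log^+L_t(U_{t+1},1)\le1+\log4+\E\size(g_{\alpha_0})<\infty$. By \eqref{eq.lyap} and monotone convergence, we can fix $r$ such that $L_t:=L_t(U_{t+1},r)$ satisfies $\E\log L_t<-\rho'$. Put
\[
\Phi_{t,n}=\phi_{t-n}\circ\dots\circ\phi_{t-1},\qquad R_t=r\inf_{n\ge0}\frac{e^{-\rho'n}}{L_{t-1}\cdots L_{t-n}} .
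\]
Induction on $n$ shows that, whenever $|u-U_t|\le R_t$,
\begin{equation}\label{eq.contr}
|\Phi_{t,n}(u)-U_{t-n}|\le L_{t-1}\cdots L_{t-n}\,|u-U_t|\le re^{-\rho'n},\qquad n\ge0 .
\end{equation}
Let $\Omega_0$ be the shift-invariant event on which the Birkhoff averages of $\log L_t$ converge to a limit below $-\rho'$. Then $\Prob(\Omega_0)>0$, and $R_0>0$ on $\Omega_0$.

\medskip
\emph{Step 3: the lift is revealing.} For a non-empty open interval $T\subset(0,1)$ with rational endpoints, let $E_T$ be the event that the diameter of $\Phi_{0,n}(T)$ tends to zero. This event is determined by $Z_{<0}$, and $\bigcup_TE_T$ contains $\Omega_0$ by \eqref{eq.contr}. As $Z$ is ergodic, $\Prob(\Omega_0\mid Z)$ is a positive constant. So $\bigcup_TE_T$ has probability one. Fix $T$ such that $E_T\cap\{g_{\alpha_0}\text{ is marked}\}$ has positive probability.

On this event, there are arbitrarily large $y$ for which $Y_0\in(y,\tau y)$ almost surely implies $U_0\in T$. Given $Z_{\le0}$ and $Z_1=z$, the variable $Y_0$ is $\Gam(\kappa_1+z,1+\lambda/b)$. For $z=\lfloor(1+\lambda/b)(1+\tau)y/2\rfloor$, the mass that this law gives to $(y,\tau y)$ tends to one as $y\to\infty$. Every value $z$ has positive conditional probability. Hence, for each $\delta\in(0,1)$,
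\[
E=E_T\cap\bigl\{\Prob(U_0\in T\mid Z_{\le1})>1-\delta\bigr\}
\]
has positive probability.

Let $U'$ be a copy of the process $U$ that is conditionally independent of $U$ given $Z$. Then $(Z,U,U')$ is stationary. On $E_T\cap\{U_0,U_0'\in T\}$ we have $U_{-n}-U'_{-n}\to0$. By Poincar\'e recurrence, this forces $U_0=U_0'$ almost surely on that event. Jensen's inequality now gives, on $E$,
\[
\Prob(U_0=U_0'\mid Z_{\le1})\ge\E\bigl[\Prob(U_0\in T\mid Z)^2\mid Z_{\le1}\bigr]\ge(1-\delta)^2 .
\]
The event $\{U_1=U_1'\}$ is contained in $\{U_0=U_0'\}$ and has the same probability. Therefore $\Prob(U_0=U_0'\mid Z)$ is shift invariant, and hence constant. As $\delta$ is arbitrary, this constant is one. So the law of $U_0$ given $Z$ is a point mass, and the lift is revealing.

\medskip
\emph{Step 4: the rate.} By Step 3, the lift is a factor of $Z$, and so it is ergodic. Thus $R_0>0$ almost surely. Let $j=\lfloor\sqrt n\rfloor$, $t=n-j$ and $\widehat U=\E[U_t\mid Z_{\le n}]$. By stationarity and martingale convergence,
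\[
\Prob\bigl(|\widehat U-U_t|\le R_t\bigr)=\Prob\bigl(|\E[U_0\mid Z_{\le j}]-U_0|\le R_0\bigr)\to1 .
\]
By \eqref{eq.contr}, we have $|\Phi_{t,t}(\widehat U)-U_0|\le re^{-\rho'(n-\sqrt n)}$ with probability tending to one. Since $F_0^{-1}$ is locally Lipschitz on $(0,1)$, the estimators $\widehat\Theta_n=F_0^{-1}(\Phi_{t,t}(\widehat U))$ attain the rate $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $0<\rho<\cI-\cH$, and take $0<\varepsilon<\cI-\cH-\rho$. Let $g_\alpha$ be the map in item ii of Proposition~\ref{prop.maps} when its size is at most $M$, and the map in item i otherwise. Then $\E\size(g_{\alpha_0})<\infty$ by Lemma~\ref{lem.basic}. For large $M$, the map $g_{\alpha_0}$ is marked with positive probability, and $\E\br(g_{\alpha_0})<\cI-\rho$. Proposition~\ref{prop.lift} now gives item i.

Conversely, suppose that a stationary linear lift attains $\rho>0$. The event
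\[
E_n=\bigl\{|\widehat\Theta_n-\Theta_0|\le e^{-\rho n},\ \Theta_0\ge1/n\bigr\}
\]
has probability tending to one. By Stirling's bound, a Gamma density $f$ with shape $\alpha$ satisfies $\theta f(\theta)\le\sqrt\alpha$. If $\Theta_0$ and $Z_{1:n}$ are made conditionally independent given $Z_{\le0}$, the probability of $E_n$ is therefore at most $2ne^{-\rho n}\E\sqrt{\alpha_0}$. The data-processing inequality for relative entropy yields
\[
I(\Theta_0;Z_{1:n}\mid Z_{\le0})\ge\Prob(E_n)\bigl(\rho n-\log(2n\E\sqrt{\alpha_0})\bigr)-\log2 .
\]
The lift is revealing, so $H(Q_0\mid Z)=0$, and Lemma~\ref{lem.info} gives $\rho\le\cI-\cH_m$ for all $m$. Hence $\rho\le\cI-\cH$. This proves the formula for the supremum.

For item ii, choose $m$ with $\cH_m>\cI$. By Lemma~\ref{lem.info}, every stationary linear lift has $H(Q_0\mid Z)\ge\cH_m-\cI$. Suppose that $\E\Var(\Theta_0\mid Z)\to0$ along a sequence of such lifts. The law of $\Theta_0$ is the same in all of them and has no atoms. Hence $[\,b\,\E[\Theta_0\mid Z]\,]_m=Q_0$ with probability tending to one. Fano's inequality gives $H(Q_0\mid Z)\to0$, a contradiction.
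\end{proof}

\section{The threshold in terms of the ratemaking parameters}\label{sec.threshold}

Both cases of Theorem~\ref{thm.main} occur. Rare claims rule out a revealing stationary linear lift, while high persistence provides one at any claim frequency.

\begin{proposition}\label{prop.phase}
Consider Model~\ref{mod.stat}.
\begin{itemize}
\item[i.] If $\lambda\le a^2(1-\Delta)/(13(a+6))$, then $\cH>\cI$.
\item[ii.] For fixed $a$ and $\Delta$, we have $\cH<\cI$ for all sufficiently large $\lambda$.
\item[iii.] For fixed $a$ and $\lambda$, we have $\cH<\cI$ for all $\Delta<1$ sufficiently close to one.
\end{itemize}
\end{proposition}

\begin{proof}
Put $x=\lambda/b$, so that $\gamma=\Delta/(1+x)$, and let $\psi$ be the digamma function. For $N_u\mid\Theta\sim\Pois(u\Theta)$ and $\widehat\Theta=\E[\Theta\mid N_u]$, \citet{GSV} show that
\[
\frac{\mathrm d}{\mathrm du}I(\Theta;N_u)=\E[\Theta\log\Theta-\widehat\Theta\log\widehat\Theta].
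\]
For our Gamma laws, this gives
\[
\cI=\int_0^\lambda\frac{\E\,\varphi(\kappa_0+N_u)}{b+u}\dd u,\qquad \varphi(s)=s\bigl(\psi(s+1)-\log s\bigr).
\]
The standard bounds $\log(s+\frac12)\le\psi(s+1)\le\log s+\frac1{2s}$ yield $s/(2s+1)\le\varphi(s)\le1/2$. Thus
\begin{equation}\label{eq.Ibound}
\E\Bigl[\frac{\kappa_0}{2\kappa_0+1}\Bigr]\log(1+x)\le\cI\le\frac12\log(1+x).
\end{equation}
Item ii follows, since $\kappa_0\ge a/2$, $b\le a/(1-\Delta^2)$ and $\cH\le\log2$.

\medskip
\emph{Item i.} A two-point law with weights $p$ and $1-p$, variance $v$ and fourth central moment $m_4$ satisfies $v^2\le4p(1-p)m_4\le\eta(p)m_4/\log2$. Take a plan carried by such laws, let $X$ be the mean of the random law, and let $Y$ be a draw from it. By the Cauchy--Schwarz inequality, the cost of the plan is at least $(\log2)\,d^2/\E(Y-X)^4$, where
\[
d=\E(Y-X)^2=k-\gamma^2\alpha\ge(1-\gamma)k .
\]
The inequality $(t-s)^4\le3\bigl(t^4-s^4-4s^3(t-s)\bigr)$ and the martingale property give
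\[
\tfrac13\E(Y-X)^4\le\E(Y-k)^4-\E(X-k)^4=3d(k+\gamma^2\alpha)+6(k-\gamma^4\alpha)\le6d(k+3).
\]
Since $k\ge a/2$ and $\gamma\le\Delta$, we obtain $\cH\ge(\log2)\,a(1-\Delta)/(18(a+6))$. By \eqref{eq.Ibound}, $\cI\le\lambda/(2a)$. The claim follows from $1/13<(\log2)/9$.

\medskip
\emph{Item iii.} Let $\Delta\to1$. By \eqref{eq.b}, $(1-\Delta^2)b/a\ge\lambda/(b+\lambda)$, so $b\to\infty$ and $x\to0$. Also $(1-\Delta)b=w\le a(1-\gamma)$, so $1-\Delta=o(1-\gamma)$. Hence $1-\gamma\sim x$.

We first show that
\begin{equation}\label{eq.laplace}
\E e^{-v\kappa_0}\le(1+bv/a)^{-a},\qquad v\ge0 .
\end{equation}
This bound holds for the constant $b$, and the chain $(\kappa_t)$ started at $b$ converges in law. So it suffices to show that one step preserves the bound. We have $\E e^{-v\kappa_{t+1}}=e^{-wv}\E e^{-v_1\kappa_t}$, where
\[
v_1=\int_0^{\gamma v}\frac{(1+x)\dd u}{1+x(1-e^{-u})}\ge\frac{\Delta v}{1+x\gamma v/2}\ge\frac{\Delta v}{1+wv/a}.
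\]
Here we used Jensen's inequality and $x\gamma=\Delta-\gamma\le1-\gamma\le2w/a$. It follows that $1+bv_1/a\ge(1+bv/a)/(1+wv/a)$. Since $(1+wv/a)^a\le e^{wv}$, this proves \eqref{eq.laplace}. Consequently $\Prob(\kappa_0\le K)=O(x^a)$ for each fixed $K$, and \eqref{eq.Ibound} gives $\cI\sim x/2$.

To bound $h(\alpha)$, leave the common part of $\mu$ and $\nu$ in place, and couple $(\mu-\nu)^+\cx(\nu-\mu)^+$ by two-point laws. The mass that moves is the total variation distance $m$ between $\mu$ and $\nu$. The upper atoms have total weight at most $m^+=(\nu-\mu)^+((w,\infty))$. By concavity of $\eta$ and the bound $\eta(p)\le p\log(e/p)$,
\[
h(\alpha)\le\min\bigl(m\log2,\ m^+\log(e/m^+)\bigr).
\]

For large $\alpha$, join $\mu$ to $\nu$ by the laws of $(1-s)\kappa_*+sG_\beta$, where $s\in[\gamma,1]$ and $\beta=\kappa_*+(k-\kappa_*)/s\ge k$. With $G=G_\beta$, the score with respect to $\log s$ is
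\[
\bigl[G-\beta-\beta(\log G-\psi(\beta))\bigr]+\kappa_*\Bigl[\frac{\beta-1}G-1\Bigr]+\kappa_*\bigl[\log G-\psi(\beta)\bigr].
\]
The three brackets are centered. Their variances are $\beta^2\psi'(\beta)-\beta$, $1/(\beta-2)$ and $\psi'(\beta)$, which tend to $1/2$, $0$ and $0$ as $\beta\to\infty$. So there is $K=K(a)$ such that the mean absolute score is at most one when $\alpha>K$ and $\gamma\ge1/2$. In that case $m\le\frac12\log(1/\gamma)\sim x/2$.

For $\alpha\le K$, let $\mu_0$ be the law of $\gamma G_\alpha$. Since $|k-\alpha|\le(1-\gamma)K$ and $k,\alpha\ge a/2$, the total variation distance between $\mu_0$ and $\nu$ is $O(x)$, uniformly in $\alpha$. The mass $(\mu_0-\mu)^+((w,\infty))$ vanishes if $\alpha\le1$, because the density of $\mu_0$ decreases. It is at most $w/\gamma=O(x)$ if $\alpha>1$, because that density is unimodal and bounded by $1/\gamma$. Hence $m^+=O(x)$. Altogether,
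\[
\cH\le\Bigl(\frac{\log2}2+o(1)\Bigr)x+O\bigl(x^{1+a}\log(1/x)\bigr),
\]
which is eventually smaller than $\cI\sim x/2$.
\end{proof}

\section{Conclusion}\label{sec.concl}

Linear evolution fixes the latent covariances of the NB-INGARCH model, but it does not fix what later claims say about past risk. For constant $\Delta\in(0,1)$ and bounded rates, exact recovery is compatible with the model if and only if $\sum_t\lambda_t^2=\infty$. For a constant rate and stationary lifts, the linearity requirement limits the recovery rate to $\max(\cI-\cH,0)$, and this limit is sharp. A retrospective assessment of risk therefore depends on the choice of lift, which the claim counts cannot test. Our lifts are discontinuous and are not proposed as practical ratemaking models. They show how far this dependence can go.

Two questions remain open. When $\cH=\cI$, no positive rate is attainable, but we do not know whether a revealing stationary linear lift exists. We also have no closed form for $h$, and we have not shown that $\cI-\cH$ changes sign only once as $\lambda$ increases.

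\appendix

\section{Auxiliary results}\label{app.misc}

\begin{proof}[Proof of Lemma~\ref{lem.basic}]
If $b_t\ge a$, then \eqref{eq.b} gives $a\le b_{t+1}\le\min(b_t+\lambda_t,\,a/(1-\Delta^2))$. In Model~\ref{mod.stat}, $b$ solves $1=\Delta^2b/(b+\lambda)+(1-\Delta^2)b/a$. The right-hand side increases from $0$ to $\infty$ and is at most one at $b=a$. So the solution is unique and $b\ge a$. The bounds on $\gamma_t$, $w_t$ and $\kappa_t$ follow. The same equation gives
\[
\kappa_*=\frac a{1+\Delta}\cdot\frac{1-\Delta\gamma}{1-\gamma},
\]
and the last fraction lies in $[1,1+\Delta]$ because $\gamma\le\Delta$.

In Model~\ref{mod.stat}, $\E[\kappa_{t+1}\mid\kappa_t]=w+\Delta\kappa_t$. The NB law is additive in its shape, so two copies of the chain can be coupled to stay ordered. Their expected distance then shrinks by the factor $\Delta$ in each step. Hence the chain has a unique invariant law, converges to it from every starting point, and is ergodic. Iterating \eqref{eq.k} gives the series for $\kappa_t$. Since $Z_t$ is a function of $(\kappa_t,\kappa_{t+1})$, the process $Z$ is ergodic too.

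For an integer $n\ge1$, we have $\E[\Theta_{t+1}^n\mid Z_{\le t}]\le(\kappa_{t+1}/b_{t+1}+n/a)^n$, where $\kappa_{t+1}/b_{t+1}=1-\Delta+\Delta\E[\Theta_t\mid Z_{\le t}]$. Thus $\|\Theta_{t+1}\|_n\le\Delta\|\Theta_t\|_n+1+n/a$. This bounds the moments of $\Theta_t$, and hence those of $\kappa_t$ and $\alpha_t$. For Model~\ref{mod.stat}, start the chain at a fixed point and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.h}]
Every law $p$ with finite mean is a mixture of laws that have the same mean and are supported on at most two points. The mixing measure can be chosen measurably in $p$ \citep[Lemma~14.4]{Kal}. By concavity of entropy, this refinement does not increase the cost of a plan. Plans exist by Example~\ref{ex.bg}. This proves the first claim and $h\le\log2$.

Let $\Lambda_n$ be plans for parameters $\alpha^{(n)}\to\alpha$. The sets $\{p:\int y^2\dd p\le M\}$ are compact in the Wasserstein-1 metric, so $(\Lambda_n)$ is tight by Markov's inequality. The mean is continuous in this metric, so every limit point $\Lambda$ is a plan for $\alpha$. The function $H_m$ is bounded, and it is continuous at each $p$ that does not charge the jump points of $[\,\cdot\,]_m$. This holds for $\Lambda$-almost every $p$, because $\nu$ has no atoms. Hence $\int H_m\dd\Lambda_n\to\int H_m\dd\Lambda$ along the subsequence, which proves lower semicontinuity.

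Finally, take $\alpha^{(n)}=\alpha$, and let $\Lambda_n$ be within $1/n$ of optimal for $h_n(\alpha)$. Then $\int H_m\dd\Lambda\le\lim_nh_n(\alpha)$ for all $m$. Letting $m\to\infty$ gives $h(\alpha)\le\lim_nh_n(\alpha)$. The reverse inequality follows from $H_n\le H$.
\end{proof}

\section{Proof of Proposition~\ref{prop.maps}}\label{app.maps}

A \emph{block} is a pair $(\mu',\nu')$ of absolutely continuous measures on $(0,\infty)$ with the same mass $m>0$ and the same finite first moment, together with a bounded interval $J$ that carries $\mu'$ and has $\nu'(J)=0$. Its \emph{cost} is $m\,\eta(m^+/m)$, where $m^+$ is the $\nu'$-mass to the right of $J$. We will decompose $(\mu,\nu)$ into blocks and couple each block by two increasing branches. Couplings of this shape appear in \citet{HNe}.

\begin{lemma}\label{lem.block}
For every block, $\mu'/m$ and $\nu'/m$ have a martingale coupling $(g(Y),Y)$ with $g$ non-decreasing on each side of $J$. Moreover, $Y$ is determined by $g(Y)$ and the side of $J$ on which $Y$ lies.
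\end{lemma}

\begin{proof}
Let $x$, $l$ and $r$ be the quantile functions of $\mu'$ and of the left and right parts of $\nu'$. They are defined on $(0,m)$, $(0,m-m^+)$ and $(0,m^+)$, where they are strictly increasing. Extend $l$ and $r$ to $\mathbb R$ by the constants $\inf J$ and $\sup J$, respectively, and put
\[
\Psi(u,v)=\int_0^vr+\int_0^{u-v}l-\int_0^ux,\qquad u\in[0,m].
\]
The slope of $\Psi$ in $v$ is at least $|J|$, so $\Psi(u,\cdot)$ has a unique zero $v(u)$. We have $v(0)=0$ and $v(m)=m^+$. Every value of $x$ lies strictly between the values of $l$ and those of $r$. Hence, for $u<u'$,
\[
\Psi(u',v(u))<0<\Psi(u',v(u)+u'-u).
\]
Thus $v(u)$ and $u-v(u)$ are strictly increasing and Lipschitz.

Let $U$ be uniform on $(0,m)$ and $X=x(U)$. Put $Y=r(v(U))$ with probability $v'(U)$, and $Y=l(U-v(U))$ otherwise. A change of variables gives $Y\sim\nu'/m$ and $m\,\E[Y-X;U\le u]=\Psi(u,v(u))=0$. Hence $\E[Y\mid X]=X$. On each side of $J$, both $X$ and $Y$ are strictly increasing functions of $U$, which proves the remaining claims.
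\end{proof}

The next lemma makes overlapping blocks disjoint. It is an instance of the shadow construction of \citet{BJ}, and we include the proof in order to count the intervals.

\begin{lemma}\label{lem.pure}
Let $\sigma=\sum_{j\ge1}\sigma_j$ be a finite absolutely continuous measure on a bounded interval. There are disjoint subsets $A_j$ of this interval, with $A_j$ a union of at most $j$ intervals, such that $\sigma|_{A_j}$ and $\sigma_j$ have the same mass and first moment.
\end{lemma}

\begin{proof}
Let $\sigma^{(j)}$ be $\sigma$ restricted to the complement of $A_1\cup\dots\cup A_{j-1}$. Assume inductively that this union consists of at most $j-1$ intervals and that $\sum_{i\ge j}\sigma_i\cx\sigma^{(j)}$. If $\sigma_j=0$, take $A_j=\emptyset$. Otherwise, a martingale coupling \citep{Str} provides a submeasure of $\sigma^{(j)}$ with the mass and first moment of $\sigma_j$. Slide an interval $K$ of that $\sigma^{(j)}$-mass from left to right. By continuity, in some position $\sigma^{(j)}|_K$ also has that first moment. Put $A_j=K\setminus(A_1\cup\dots\cup A_{j-1})$.

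For convex $f$, let $\ell$ be the affine function that agrees with $f$ at the endpoints of $K$, and let $\tilde f=\max(f,\ell)$. Then $\tilde f$ equals $\ell$ on $K$ and $f$ elsewhere, so
\[
\sum_{i>j}\int f\dd\sigma_i\le\sum_{i\ge j}\int\tilde f\dd\sigma_i-\int\ell\dd\sigma_j\le\int\tilde f\dd\sigma^{(j)}-\int_K\ell\dd\sigma^{(j)}=\int f\dd\sigma^{(j+1)} .
\]
This completes the induction.
\end{proof}

A \emph{grid} is a partition of $(0,\infty)$ into bounded intervals, called cells, of which only finitely many meet any bounded set. We number the cells from left to right and write $i(y)$ for the number of the cell that contains $y$. A block \emph{fits} the grid if every cell charged by $\nu'$ is disjoint from $J$. A block is \emph{ordinary} if $J$ is a union of cells; such a block fits. Both properties survive refinement of the grid.

\begin{lemma}\label{lem.glue}
Suppose that $(\mu,\nu)$ is a sum of blocks $(\mu_j,\nu_j)$, $j\ge1$, with masses $m_j$, that fit a grid. Suppose that some blocks are designated as \emph{markers} and that all others are ordinary. Draw $j$ with probability $m_j$, and let $N=j$ for a marker and $N=0$ otherwise. Then there is a regular map with
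\[
\br(g)\le H(N)+\sum_j\operatorname{cost}(\mu_j,\nu_j),\qquad \size(g)\le2+2\int\log i(y)\,\nu(\mathrm dy)+3\sum_jm_j\log j .
\]
On a cell that is charged only by $\nu_j$, we have $g\in J_j$ almost everywhere.
\end{lemma}

\begin{proof}
In every cell, apply Lemma~\ref{lem.pure} to the restrictions of the $\nu_j$, and separately to the restrictions of the $\mu_j$ of the non-markers. The sums of the measures do not change. Each pair remains a block, with the same $J$, $m$ and $m^+$. The new $\nu_j$ live on disjoint sets, and within each cell the set of $\nu_j$ consists of at most $j$ intervals. The new $\mu_j$ of the non-markers also live on disjoint sets.

Gluing the maps of Lemma~\ref{lem.block} gives a regular map on the interiors of these intervals. The index $j$ is determined by $(g(Y),N)$, and $Y$ is determined by $g(Y)$, $j$ and its side of $J_j$. This gives the bound on $\br(g)$. Further, $\size(g)\le H(i(Y))+H(j)+\sum_jm_j\log j$. The bound on the size follows, because $H(M)\le1+2\E\log M$ for every random positive integer $M$. The last claim is immediate from the construction.
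\end{proof}

For a pair $(\mu',\nu')$, define the \emph{stop-loss gap} $D'(s)=\int(y-s)^+\,(\nu'-\mu')(\mathrm dy)$.

\begin{lemma}\label{lem.fill}
Let $\mu'\le\mu$ and $\nu'\le\nu$ be non-negative measures with the same mass and first moment. Suppose that $D'(s)\ge e^{-K(1+s)^2}$ for all $s\ge w$, where $K\ge1$. Then there is a grid with $\log i(y)\le CK(1+y)^2$ such that $(\mu',\nu')$ is a sum of ordinary blocks whose intervals $J$ are distinct cells. Here $C$ depends only on $w$.
\end{lemma}

\begin{proof}
Take $(0,w]$ as one cell. For $n\ge1$, cut $(w+n-1,w+n]$ into $\lceil2e^{K(1+w+n)^2}\rceil$ equal cells. By the theorem of \citet{HR}, any four integrals over an interval can be halved simultaneously by cutting it into at most five intervals and coloring these black and white. Apply this in each cell to the masses and first moments of $\mu'$ and $\nu'$. Let $E$ be the black set.

Let $s>w$ lie in an original cell of length $\epsilon$. The function $(y-s)^+$ is affine on every other original cell, and it lies in $[0,\epsilon]$ on this one. Hence
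\[
2\int_{E^c}(y-s)^+\dd\nu'-2\int_E(y-s)^+\dd\mu'\ge D'(s)-2\epsilon\ge0 .
\]
For $s\le w$, the left-hand side equals $2\int_{E^c}(s-y)^+\dd\nu'\ge0$, because the masses and first moments agree and $\mu'$ lives on $(w,\infty)$. Thus $\mu'|_E\cx\nu'|_{E^c}$, and likewise $\mu'|_{E^c}\cx\nu'|_E$. Take martingale kernels for these two pairs. The colored intervals form the required grid. For each of them with positive $\mu'$-mass, the restriction of $\mu'$ and its image under the kernel form a block.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.maps}]
\emph{Item i.} Let $D$ be the stop-loss gap of $(\mu,\nu)$. In Example~\ref{ex.bg}, put $X'=\gamma(G+V)$. Then $(X,X',Y)$ is a martingale and $Y=X'B/\gamma$. For $s\ge w$, it follows that
\[
D(s)\ge\E[(s-Y)^+;X'>s]\ge\frac s2\,\Prob(s<X'<2s)\,\Prob(\gamma/8<B<\gamma/4)\ge e^{-C(1+k)^2(1+s)^2}.
\]
The last step uses the explicit Gamma and Beta densities and $k\ge w$. Apply Lemma~\ref{lem.fill} to $(\mu,\nu)$, number the blocks from left to right, and apply Lemma~\ref{lem.glue} without markers. This gives $\br\le\log2$ and
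\[
\size\le C(1+k)^2\bigl(\E(1+X)^2+\E(1+Y)^2\bigr)\le C(1+\alpha)^4 .
\]

\emph{Item ii.} Fix $\alpha$. We remove three families of blocks from $(\mu,\nu)$ and then apply Lemma~\ref{lem.fill}. The pair that remains after family $n$ is $(\mu^{(n)},\nu^{(n)})$, with stop-loss gap $D^{(n)}$. Let $\nu_0$ be $\nu$ conditioned on $(0,w]$, and let $y_0<w$ be its mean.

\medskip
\emph{First family: two-point laws.} By Lemma~\ref{lem.h}, take a plan with cost at most $h(\alpha)+\varepsilon$ that is carried by laws on at most two points. For $\delta>0$, keep the laws supported in $[0,1/\delta]$ that either are point masses or have both atoms at distance at least $\delta$ from their mean. Multiply the kept part of the plan by $1-\delta$. The rest, $(\mu^{(1)},\nu^{(1)})$, is the sum of $\delta(\mu,\nu)$ and a pair in convex order. So $\mu^{(1)}\ge\delta\mu$, $\nu^{(1)}\ge\delta\nu$ and $D^{(1)}\ge\delta D$. Fix $\delta<\min(1,1/w)$ so small that the rest has mass at most $\varepsilon$.

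Take a grid with cells of length $\delta/2$. Sort the kept two-point laws into finitely many classes, according to the cell of their mean and the approximate weight of their upper atom. Each class of positive mass gives an ordinary block. If the weights are sorted finely enough, uniform continuity of $\eta$ shows that these blocks cost at most $h(\alpha)+2\varepsilon$ in total.

\medskip
\emph{Second family: point masses.} The kept point masses contribute the same measure $\sigma$ on $(w,1/\delta]$ to $\mu$ and to $\nu$. If $\sigma\ne0$, cut $(w,1/\delta]$ into $n$ consecutive intervals of equal $\sigma$-mass $m\le1/n$. Let $\sigma_i$ be the restrictions and $x_1<\dots<x_n$ their means. For $i<n$, form the blocks
\[
\bigl(\sigma_i,\ (1-p_i)\sigma_{i+1}+p_im\,\nu_0\bigr),\qquad p_i=\frac{x_{i+1}-x_i}{x_{i+1}-y_0}.
\]
They are ordinary once the endpoints of the $n$ intervals are added to the grid. Since $\sum_ip_i\le1/(\delta(w-y_0))$, concavity of $\eta$ shows that their total cost tends to zero as $n\to\infty$.

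The new rest $(\mu^{(2)},\nu^{(2)})$ differs from $(\mu^{(1)},\nu^{(1)})$ by signed measures on $(0,1/\delta]$ with total variation $O(1/n)$. The only negative term is $-m\sum_ip_i\,\nu_0$. Also, $D$ is bounded away from zero on $[w,1/\delta]$. For large $n$, the second family therefore costs at most $\varepsilon$, the rest has mass at most $2\varepsilon$, and
\[
\mu^{(2)}\ge\delta\mu,\qquad \nu^{(2)}\ge\delta\nu/2,\qquad D^{(2)}\ge\delta D/2\ \text{ on }[w,\infty).
\]
Beyond $1/\delta$, we still have $\nu^{(2)}=\nu$.

\medskip
\emph{Third family: markers.} Let $J_1,J_2,\dots$ list the non-degenerate compact subintervals of $(w,\infty)$ with rational endpoints, each infinitely often. Let $z_n$ be the mean of $\mu(\cdot\mid J_n)$. Take integers $y_n>\max(1/\delta,\max J_n)$ with $y_{n+1}\ge\tau y_n+1$, and put $W_n=(y_n,\tau y_n]$. Marker $n$ is the block
\[
\bigl(m_n\,\mu(\cdot\mid J_n),\ \nu|_{W_n}+r_n\nu_0\bigr),\qquad r_n=\frac{\int_{W_n}(y-z_n)\dd\nu}{z_n-y_0},\qquad m_n=\nu(W_n)+r_n .
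\]
It fits every grid that has $w$, $y_n$ and $\tau y_n$ among its cut points.

For $s\ge1/\delta$, the interval $[s+1,\tau(s+2)+1]$ contains an open unit interval that misses all $W_n$. This is $(s+1,s+2)$, unless that interval meets some $W_n$, in which case it is $(\tau y_n,\tau y_n+1)$. Hence, as $s\to\infty$,
\[
\int(y-s)^+\dd\nu^{(3)}\ge e^{-\tau s+o(s)},\qquad \int(y-s)^+\dd\mu^{(3)}\le\int(y-s)^+\dd\mu=e^{-\tau^2s+o(s)},
\]
with error terms that do not depend on $(y_n)$. So there is $s_0$, independent of $(y_n)$, such that $D^{(3)}(s)\ge e^{-\tau^2s}$ for $s\ge s_0$. On $[w,s_0]$, we have $D^{(3)}\ge D^{(2)}-\sum_n\int_{W_n}y\dd\nu$.

For each $n$, both $m_n/\mu(J_n)$ and $\int_{W_n}y\dd\nu$ tend to zero as $y_n\to\infty$. We can therefore choose the $y_n$ so large that $\mu^{(3)}$ and $\nu^{(3)}$ are non-negative, $D^{(3)}>0$ on $[w,s_0]$, $m_n\le2^{-n}$, and $H(N)\le\varepsilon$ in Lemma~\ref{lem.glue}.

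\medskip
\emph{Completion.} Lemma~\ref{lem.fill} now applies to $(\mu^{(3)},\nu^{(3)})$ with some finite $K$. Its blocks and the markers have total mass at most $2\varepsilon$, so they cost at most $2\varepsilon$. Take the common refinement of all grids and cut points used above. It satisfies $\log i(y)\le C(1+y)^2$, where $C$ may now depend on $\alpha$ and $\varepsilon$. Number the finitely many blocks of the first two families first. Then alternate between the markers and the blocks of Lemma~\ref{lem.fill}, the latter taken from left to right. With this numbering, $\sum_jm_j\log j<\infty$. Lemma~\ref{lem.glue} gives a regular map with finite size and $\br\le h(\alpha)+6\varepsilon$. It is marked, because $g\in J_n$ almost everywhere on $W_n$. Replacing $\varepsilon$ by $\varepsilon/6$ proves item ii.

\medskip
\emph{Measurability.} Let $F_\nu$ be the distribution function of $\nu$. Encode a regular map by $\hat g=g\circ F_\nu^{-1}\in L^1(0,1)$ and by the sequence of endpoints of its intervals on the quantile scale. The codes lie in a Polish space. Monotonicity on the intervals, the marginal and martingale conditions, and the marking are countably many Borel conditions on $\alpha$ and the code. The size is a Borel function of the code. When the size is finite, so is $\br(g)=\lim_mH(A(Y)\mid[g(Y)]_m)$.

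Each of items i and ii therefore defines a Borel set with non-empty sections over $\alpha$. By the Jankov--von Neumann theorem \citep[Theorem~18.1]{Kec}, such a set has a universally measurable selection. This selection agrees with a Borel one outside a null set for the law of $\alpha_0$. On the intervals, $\limsup_nn\int_u^{u+1/n}\hat g_\alpha$ is a jointly measurable version that is non-decreasing on each of them. Off the intervals we set the map equal to $w+1$.
\end{proof}

\end{document}
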